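# Blind tolls steer memoryless players to an $\epsilon$-efficient Nash equilibrium in potential games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether perturbing the utilities can speed up log-linear learning when the perturbation is fixed without knowing the game or watching the play. With $N$ players, $A$ actions and suboptimality gap $\Delta$, known guarantees for reaching an $\epsilon$-efficient Nash equilibrium are of order $(A^N/\epsilon)^{1/\Delta}$. We construct one sequence of switching tolls and subsidies that steers myopic, memoryless players to such an equilibrium in every potential game of a given size. For fixed $N$, its convergence time is polynomial in $A$ and $1/\epsilon$ with no gap assumption, and logarithmic in $1/\epsilon$ with one. The guarantee tolerates logit noise and corrupted utilities. We then prove two lower bounds. First, stationary rules that ignore the names of actions need $(A^N/\epsilon)^{(1-o(1))/\Delta}$ rounds over a wide range of parameters, so log-linear learning is minimax optimal among them. Second, for toll sequences, the degree of the polynomial in $1/\epsilon$ must grow with $N$.

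## 1 Introduction

Agents who share a network or a set of resources usually face several Nash equilibria of unequal quality. In a potential game [1], the maximizers of the potential are the natural target, and it matters how soon decentralized play finds them.

Log-linear learning [2] finds them with players who remember nothing and observe only their own utilities. Maddux, Ouhamma, Catic and Kamgarpour [3] proved that it comes within $\epsilon$ of the maximal potential after $(A^N/\epsilon)^{O(1/\Delta)}$ rounds. Here $\Delta$ is the difference between the two largest values of the potential, so the degree of this polynomial is unbounded even for two players. They also showed that convergence survives two-point feedback and very small perturbations of the utilities.

We ask whether a perturbation can instead *help*. A planner who knows the optimum can simply pay the players to go there, so we consider a planner who knows no utilities and observes no actions. We show that this planner can still remove $1/\Delta$ from the exponent.

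### 1.1 Related work

Auletta et al. [4] bound the relaxation time of log-linear learning in general potential games. Their bound gives a convergence time of $\tilde{\mathcal O}(NA(2A^N/\epsilon)^{1/\Delta})$, as we recall in Section 5.2. Their lower bounds concern the logit rule only. For symmetric games with a Lipschitz potential, the gap-free bound of [5] is exponential in $1/\epsilon$.

The classical way to vary the rule over time is annealing [6]. With nonincreasing temperatures and a suboptimal trap, the failure probability decays at best as a power of time, with an exponent that vanishes with the gap [7]. Our rule is closer to threshold accepting [8], for which [9] derives the existence of good threshold sequences from annealing. Non-monotone thresholds [10] and oscillating external fields [11] have been used as heuristics.

In work on steering by payments, the mediator knows the game [12, 13] or learns from observed play [14]. We know of no earlier guarantee like ours for a planner who does neither.

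### 1.2 Contributions

- We give a game-independent toll schedule with convergence time $2^{\mathcal O(N^2)}A^{2N}\max\{\epsilon,\Delta\}^{-(N-1)}\log(2/\epsilon)$. If the potential takes values in $\Delta\mathbb Z$, the time is $\mathcal O(N^3(4A^2/\Delta)^N\log(2/\epsilon))$ (Theorem 1).
- On a known interaction graph of bounded degree and treewidth, the time drops to $(NA/\epsilon)^{\mathcal O(\log N)}$ (Corollary 1).
- The schedule also works for players who use the binary logit rule on corrupted utilities (Corollary 2).
- We prove lower bounds for stationary rules, which may differ across players (Theorem 2), and for toll schedules (Theorem 3).

On the technical side, there are two new tools.

- Matching a subsidy for one player with a toll for another carries out a step of variable elimination [15], although nobody stores or communicates a value (Lemma 2).
- A minimum principle for stationary distributions shows that, under an efficient stationary rule, reluctance to accept a loss must compound as the loss grows (Lemma 3).

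*Notations:* We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$. The symbol $\tilde{\mathcal O}$ hides factors logarithmic in its argument.

## 2 Problem setup

There are $N\ge2$ players with a common action set $\mathcal A$ of size $A\ge2$. The utilities $U_i:\mathcal A^N\to[0,1]$ admit a potential $\Phi:\mathcal A^N\to[0,1]$, that is,
$$U_i(c,a_{-i})-U_i(a)=\Phi(c,a_{-i})-\Phi(a)\qquad\text{for all } i,\ c,\ a .$$
We call this difference the *gain* of player $i$ from switching to $c$.

Let $\Phi^*=\max\Phi$. Following [3], a profile is an $\epsilon$-efficient Nash equilibrium if its potential is at least $\Phi^*-\epsilon$. A game has *gap at least $\Delta$* if $\Phi$ takes no value in $(\Phi^*-\Delta,\Phi^*)$. For $\Delta=0$ this is no restriction. For $\Delta>0$, a *$\Delta$-lattice game* is one whose potential takes values in $\Delta\mathbb Z$, such as a rescaled game with integer payoffs. It has gap at least $\Delta$.

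In each round $t=1,2,\dots$, one uniformly random player revises her action, producing the profile $a^t$.

**Definition 1.** A rule is *memoryless* if the law of the revising player's new action depends only on her index $i$, the round $t$, her current action, and the vector $U_i(\cdot,a^{t-1}_{-i})$. It is *stationary* if it does not depend on $t$. It is *neutral* if it commutes with every relabeling of her actions.

Log-linear learning and its binary and fixed-share variants in [3] have all three properties.

**Definition 2.** The *convergence time* of a rule on a class of games is the least $T$ such that $\mathbb E[\Phi(a^t)]\ge\Phi^*-\epsilon$ for every $t\ge T$, every game in the class and every initial distribution.

Rules may depend on $N$, $A$, $\epsilon$ and $\Delta$.

## 3 Convergence under blind tolls

### 3.1 Algorithm and background

In binary log-linear learning [16], the revising player compares her action with one trial action. We fix the trial actions in advance and attach a price to each switch.

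**Definition 3.** A *toll schedule* specifies a trial action $c_i^t$ and a toll $\theta_i^t\in\mathbb R$ for each player and round. If player $i$ revises in round $t$, she switches to $c_i^t$ when
$$U_i(c_i^t,a_{-i}^{t-1})-U_i(a^{t-1})\ \ge\ \theta_i^t,$$
and otherwise keeps her action.

This is a memoryless rule with two-point feedback. A negative toll is a subsidy, and clipping tolls to $[-2,2]$ changes no decision. Players who know their indices and the round number can run the schedule without a planner.

For an illustration, take two players at $(0,0)$, with $\Phi(0,0)=0.9$, $\Phi(1,1)=1$ and potential $0$ elsewhere. For increasing $s$, offer player 1 a subsidy $s$ to switch, and then charge player 2 a toll $s$ to switch. Player 1 moves at $s=0.9$, and player 2 follows because she gains $1$. If the two diagonal values are exchanged, player 1 moves only at $s=1$, and player 2 refuses. Thus player 2 picks the better equilibrium without learning what player 1 lost.

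### 3.2 Convergence time in general potential games

**Theorem 1.** *Let $\epsilon\in(0,1)$, $\Delta\in[0,1]$ and $\eta=\max\{\epsilon,\Delta\}$. In each case below there is an explicit toll schedule, depending only on $N,A,\epsilon,\Delta$, with convergence time at most $T=M\lceil N\log(4M/\epsilon)\rceil$. All its tolls are zero after round $T$.*

*(a) On all potential games with gap at least $\Delta$,*
$$M=NA\,2^{N(N-1)}\left(8NA^2/\eta\right)^{N-1}.$$

*(b) On all $\Delta$-lattice games, where $\Delta>0$,*
$$M=NA\left(4A^2/\Delta\right)^{N-1}.$$

The proof is in Section 4. Taking $\Delta=0$, the time is $\tilde{\mathcal O}(\epsilon^{-(N-1)})$ uniformly over all potential games of a given size. For a fixed positive gap, the dependence on $1/\epsilon$ falls from polynomial to logarithmic.

Exponential dependence on $N$ is necessary. If $U_i=\Phi$ is the indicator of an unknown profile, each round reveals at most $A$ entries, so finding that profile takes $\Omega(A^{N-1})$ rounds. We do not know whether the factor $2^{\mathcal O(N^2)}$ is necessary. Because of this factor, the bound for log-linear learning can still be the smaller one on non-lattice games when $1/\Delta=\mathcal O(N)$ and $\epsilon$ is moderate.

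**Table 1.** Convergence to an $\epsilon$-efficient Nash equilibrium.

| Rule | Assumptions | Convergence time |
|---|---|---|
| Log-linear learning [3, 4] | gap $\Delta$ | $\tilde{\mathcal O}(NA(2A^N/\epsilon)^{1/\Delta})$ |
| Any stationary neutral rule (Theorem 2) | $\Delta$-lattice, regime of (2) | at least $(A^N/\epsilon)^{(1-o(1))/\Delta}$ |
| Tolls (Theorem 1a) | none | $2^{\mathcal O(N^2)}A^{2N}\epsilon^{-(N-1)}\log(2/\epsilon)$ |
| Tolls (Theorem 1a) | gap $\Delta$ | $2^{\mathcal O(N^2)}A^{2N}\Delta^{-(N-1)}\log(2/\epsilon)$ |
| Tolls (Theorem 1b) | $\Delta$-lattice | $\mathcal O(N^3(4A^2/\Delta)^N\log(2/\epsilon))$ |

### 3.3 Convergence time in graphical potential games

A game has *interaction graph* $H$ on $[N]$ if $\Phi$ is a sum of terms, each depending only on the actions in one clique of $H$.

**Corollary 1.** *Fix $D$ and $w$. For every graph $H$ with maximum degree at most $D$ and treewidth at most $w$, there is a toll schedule, depending only on $H,A,\epsilon$, with convergence time $(NA/\epsilon)^{\mathcal O(\log N)}$ on all potential games with interaction graph $H$.*

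The proof is in Appendix A.

## 4 Proof of Theorem 1

An *offer* $(j,c,\theta)$ lets player $j$ switch to $c$ at toll $\theta$. We first build a sequence of offers, and then account for the random order of revisions.

For $S\subseteq[N]$, let
$$V_S(a)=\max\{\Phi(a'):a'_i=a_i\text{ for all }i\notin S\}.$$
Then $V_\emptyset=\Phi$ and $V_{[N]}=\Phi^*$, and moves of players in $S$ do not change $V_S$. The plan is to make a player act as if the potential were $V_S$.

**Definition 4.** Let $j\notin S$. A sequence of offers is an *$S$-offer $(j,c,\theta)$ of tolerance $\tau\ge0$* if the following hold from every starting profile $a$.

1. Players outside $S\cup\{j\}$ do not move, and $j$ ends at $a_j$ or $c$.
2. If $V_S(c,a_{-j})-V_S(a)\ge\theta$, then $j$ ends at $c$.
3. If $V_S(c,a_{-j})-V_S(a)<\theta-\tau$, then $j$ ends at $a_j$.

Players in $S$ may end anywhere. A single offer is an $\emptyset$-offer of every tolerance. An *$S$-sweep for $j$ of tolerance $\tau$* consists of the $S$-offers $(j,c,\tau)$ of tolerance $\tau$, one for each $c\in\mathcal A$.

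**Lemma 1.** *After an $S$-sweep for $j$ of tolerance $\tau$, the profile satisfies $V_S\ge V_{S\cup\{j\}}-\tau$.*

*Proof.* By property 3, no $S$-offer in the sweep decreases $V_S$. When an action maximizing $V_S$ is offered, either $j$ ends there or, by property 2, her gain in $V_S$ was less than $\tau$. ∎

**Lemma 2 (Elimination).** *Let $n,j\notin S$ be distinct and let $\gamma\in(0,1]$. Take $\kappa=\gamma$, or take $\kappa=0$ if $\Phi$ has values in $\gamma\mathbb Z$. Using $S$-offers of tolerance $\tau$, run the following block for each $b\in\mathcal A$ in turn.*

- *Run an $S$-sweep for $n$.*
- *For $s=0,\gamma,\dots,\lceil1/\gamma\rceil\gamma$, in this order, run the $S$-offer $(n,b,-s)$ and then the $S$-offer $(j,c,\theta+s-\kappa)$.*

*The result is an $(S\cup\{n\})$-offer $(j,c,\theta)$ of tolerance $3\tau+\kappa$. It uses at most $4A^2/\gamma$ $S$-offers.*

We prove this lemma in Section 4.1.

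*Proof (Theorem 1).*

**Recursion.** In case (a), build an $S$-offer of tolerance $\tau$ as follows. Pick any $n\in S$ and apply Lemma 2 to $(S\setminus\{n\})$-offers of tolerance $\tau/4$, with $\gamma=\kappa=\tau/4$. If the recursion has depth at most $h$, the number of single offers is at most
$$\prod_{r=1}^h\frac{4A^2\,4^r}{\tau}=2^{h(h+1)}\left(\frac{4A^2}{\tau}\right)^h.\tag{1}$$
We can always take $h=N-1$.

In case (b), use $\gamma=\Delta$ and $\kappa=\tau=0$ at every level. An $S$-offer then consists of at most $(4A^2/\Delta)^{N-1}$ single offers.

**Fixing the players.** Let $\tau=\eta/(2N)$ in case (a) and $\tau=0$ in case (b). For $j=N,N-1,\dots,1$, run a $[j-1]$-sweep for $j$ of tolerance $\tau$. This takes at most $M$ single offers.

After the sweep for $j$, players $j,\dots,N$ do not move again. By Lemma 1, the final profile $a$ therefore satisfies
$$V_{[j-1]}(a)\ge V_{[j]}(a)-\tau\qquad\text{for all } j.$$
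Summing over $j$ gives $\Phi(a)\ge\Phi^*-N\tau$. In case (b), $a$ is optimal. In case (a), the loss is at most $\eta/2$, and if $\eta=\Delta$ the gap forces it to be zero. Hence $\Phi(a)\ge\Phi^*-\epsilon/2$ in all cases.

**Random revisions.** Hold each single offer for $R=\lceil N\log(4M/\epsilon)\rceil$ rounds, and meanwhile give all other players the prohibitive toll $2$. Repeating an offer has no further effect. So the sequence is executed correctly unless some addressed player is never selected during her $R$ rounds. This has probability at most $Me^{-R/N}\le\epsilon/4$.

At the end of the sequence, $\mathbb E[\Phi]\ge\Phi^*-3\epsilon/4$. From then on use zero tolls and any trial actions, so that the potential never decreases. ∎

### 4.1 Proof of Lemma 2

The number of $S$-offers is at most $A(A+4+2/\gamma)\le4A^2/\gamma$. Property 1 holds because only players in $S\cup\{n,j\}$ move and $j$ is only offered $c$.

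Let $y$ be the initial action of $j$. We may assume $y\ne c$. Write $F(x,y')$ for the value of $V_S$ when $n$ plays $x$, $j$ plays $y'$, and the other players outside $S$ keep their actions. Let $G(y')=\max_xF(x,y')$, which is the corresponding value of $V_{S\cup\{n\}}$.

**Property 3.** Suppose that $j$ switches at step $s$ of block $b$, while $n$ plays $x$. By Lemma 1, the value of $F$ after the sweep of this block was at least $G(y)-\tau$. Since then $n$ has only been offered $b$. So she has switched at most once, and at a toll of at least $-s$. Such a switch lowers $F$ by at most $s+\tau$, which gives
$$F(x,y)\ge G(y)-s-2\tau.$$
Since $j$ switches,
$$G(c)\ \ge\ F(x,c)\ \ge\ F(x,y)+(\theta+s-\kappa)-\tau\ \ge\ G(y)+\theta-(3\tau+\kappa).$$

**Property 2.** Suppose that $G(c)-G(y)\ge\theta$. Choose $b$ with $F(b,c)=G(c)$, and let $\ell=G(y)-F(b,y)\in[0,1]$. Let $s$ be the least multiple of $\gamma$ with $s\ge\ell$. Then $\ell\ge s-\kappa$.

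Assume that $j$ has not switched before step $s$ of block $b$. Whatever action $x$ player $n$ holds at that point,
$$F(b,y)-F(x,y)\ge-\ell\ge-s,$$
so the $S$-offer to $n$ leaves her at $b$. The gain of $j$ in $V_S$ is then
$$F(b,c)-F(b,y)=G(c)-G(y)+\ell\ \ge\ \theta+s-\kappa,$$
and $j$ switches. ∎

## 5 Robustness and limits

### 5.1 Logit noise and corrupted utilities

**Corollary 2.** *Set $\tau_0=4^{1-N}\eta/(2N)$ in case (a) of Theorem 1 and $\tau_0=\Delta/2$ in case (b). Let $T_0\le T$ be the round in which the sequence of offers ends, and lower every toll up to that round by $\tau_0/2$.*

*Suppose that the revising player observes her gain as $\hat g$, with an arbitrary error of at most $\tau_0/4$, and accepts a toll $\theta'$ with probability $1/(1+e^{-\beta(\hat g-\theta')})$. If $\beta\ge(4/\tau_0)\log(4T/\epsilon)$, then $\mathbb E[\Phi(a^{T_0})]\ge\Phi^*-\epsilon$.*

*Proof.* Let $g$ be the true gain and $\theta$ the original toll. If $g\ge\theta$, then $\hat g-\theta'\ge\tau_0/4$. If $g<\theta-\tau_0$, then $\hat g-\theta'\le-\tau_0/4$. In both cases the wrong decision has probability at most $e^{-\beta\tau_0/4}\le\epsilon/(4T)$.

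Outside an additional event of probability $\epsilon/4$, every single offer thus behaves as an $\emptyset$-offer of tolerance $\tau_0$. Lemmas 1 and 2 use only Definition 4, so they hold however the remaining decisions fall. In case (a), $\tau_0$ is the tolerance required at the bottom of the recursion. In case (b), the gains and the tolls of all offers are multiples of $\Delta$, so tolerance $\Delta/2$ is the same as tolerance $0$. ∎

On lattice games, the admissible error $\Delta/8$ does not depend on $N$, $A$ or $\epsilon$. The bound for corrupted log-linear learning in [3] is informative only for noise below $(\epsilon/A^N)^{\Omega(1/\Delta)}$.

### 5.2 Stationary rules

We next show that replacing the logit formula by another time-independent one does not give a comparable speed-up.

**Theorem 2.** *Let $0<\epsilon<\Delta\le1/3$. Put $k=\lfloor1/\Delta\rfloor$, $\delta=\epsilon/\Delta$ and $\lambda=(1-\delta)/\delta$. Consider a stationary memoryless rule, assumed neutral if $A\ge3$, with convergence time $T$ on $\Delta$-lattice games.*

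*(a) If $N':=N-5\sqrt N-3\log_2k\ge0$, then $T\ge(1-\delta)\,\lambda^{k-1}A^{(k-2)N'}$.*

*(b) If all players use the same rule, then $T\ge\frac12(1-\delta)\lambda^{k-1}$ for every $N\ge2$.*

Part (a) is sharp. By [4, Lemma 3.3], log-linear learning with parameter $\beta$ has relaxation time at most $2NAe^\beta$. For $\beta=\Delta^{-1}\log(2A^N/\epsilon)$, its Gibbs distribution puts mass at most $\epsilon/2$ on suboptimal profiles and at least $e^{-\beta}A^{-N}$ on each profile. By [4, Theorem 2.3], its convergence time is at most $2NAe^\beta\log(2A^Ne^\beta/\epsilon)$.

Suppose that $\Delta\to0$, $\log(1/\Delta)=o(N)$ and $\epsilon\le\Delta/2$. Then the best convergence time $T^*$ of a stationary neutral memoryless rule on games with gap at least $\Delta$ satisfies
$$\log T^*=\frac{1+o(1)}{\Delta}\,\log\frac{A^N}{\epsilon},\tag{2}$$
and log-linear learning attains this rate.

Without a gap assumption, we may take $\Delta=3\epsilon$. Part (b) then gives $2^{\Omega(1/\epsilon)}$ rounds already for two players. For $A=2$ and $\epsilon=2^{-N/4}$, part (a) shows that *every* stationary memoryless rule needs time doubly exponential in $N$. Theorem 1 needs only $2^{\mathcal O(N^2)}$ rounds there.

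We prepare the proof with a reduction and a lemma. Assume $T<\infty$, and mix each choice distribution with the uniform one, with weight $\zeta$. The error at round $T$ is then at most $\epsilon+T\zeta$ from every start. By stationarity, the same holds at all later rounds. The claimed bounds are continuous in $\epsilon$, so by letting $\zeta\to0$ we may assume that all choice probabilities are positive.

Fix an action $x$, and call $\{x\}$ and $\mathcal A\setminus\{x\}$ the two *sides*. For a side $y$ and an integer $0\le m\le k$, let $u^{m,y}$ be the utility vector equal to $0$ on $y$ and to $m\Delta$ on the other side $\bar y$.

When player $i$ faces $u^{m,y}$, her probability of changing sides depends only on her current side. This follows from neutrality, and is automatic for $A=2$. Let $\nu_i^{m,y}$ be the stationary law of the resulting two-state chain. Call player $i$ *$(m,p)$-averse* if $\nu_i^{m,y}(y)\le p$ for some side $y$. Every player is $(0,1/A)$-averse.

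**Lemma 3.** *Let $m\ge0$ and $r\ge1$ be integers with $rm+1\le k$. Among any $r+1$ players who are $(m,p)$-averse, at least one is $(rm+1,\,p^r/\lambda)$-averse.*

The proof is in Appendix B. It follows that all but at most $r$ of the $(m,p)$-averse players have the stronger property. We call $m$ the *level*.

*Proof (Theorem 2).*

**A trap.** Suppose that two players are $(k-1,p)$-averse, with avoided sides $y_1$ and $y_2$. Let $\Phi=k\Delta$ if both are on their avoided sides, $\Phi=(k-1)\Delta$ if neither is, and $\Phi=0$ otherwise. Set $U_i=\Phi-\min_{a_i}\Phi$.

Start with neither on her avoided side. When one of the two revises, she changes sides with probability at most $2p$. The optimum is therefore reached by round $T$ with probability at most $4pT/N$. This probability must be at least $1-\delta$, so
$$T\ge\frac{(1-\delta)N}{4p}.\tag{3}$$

**Part (b).** Here aversion of one player implies aversion of all. Applying Lemma 3 with $r=1$ a total of $k-1$ times shows that all players are $(k-1,\lambda^{-(k-1)})$-averse. Now apply (3).

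**Part (a).** The hypothesis gives $N\ge25$. Let $j\ge0$ be minimal with $k_0:=\lfloor k/2^j\rfloor\le2\sqrt N$. If $j\ge1$, then $2^j<k/\sqrt N$. Whether or not $j=0$, we get $k_0\ge3$ and
$$(k_0-2)2^j\ge(k-2)(1-3/\sqrt N).$$
Put $n_0=k_0+3j\le2\sqrt N+3\log_2k$. We apply Lemma 3 in three stages.

1. With $r=N-n_0$, we find $n_0$ players who are $(1,\lambda^{-1}A^{-(N-n_0)})$-averse.
2. With $r=k_0-2$, we find $3j+2$ players who are $(k_0-1,\lambda^{-(k_0-1)}A^{-(N-n_0)(k_0-2)})$-averse.
3. We read the last $j$ binary digits of $k$, most significant first. For each digit we apply the lemma with $r=2$, which doubles $m+1$. If the digit is $1$, we then apply it with $r=1$, which adds one to $m+1$.

In stage 3, each digit costs at most three players and doubles the exponent of $A$. The exponent of $\lambda^{-1}$ always equals the level. At the end, two players are $(k-1,\lambda^{-(k-1)}A^{-B})$-averse, where
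$$B=(N-n_0)(k_0-2)2^j\ \ge\ (k-2)(N-n_0-3\sqrt N)\ \ge\ (k-2)N'.$$
Inequality (3) completes the proof. ∎

### 5.3 The degree of the polynomial

The exponent $N-1$ of $1/\epsilon$ in Theorem 1 cannot be replaced by a constant.

**Theorem 3.** *For every $N\ge2$ there is $c_N>0$ such that, for all $A\ge2$ and all sufficiently small $\epsilon$, every toll schedule has convergence time at least $c_N\,\epsilon^{-(\sqrt{N/8}-1/2)}$ on identical-interest games.*

The proof, in Appendix C, turns a toll schedule into a depth-three formula that compares a sum with a threshold.

## 6 Conclusion

A planner with no information about the game can steer myopic, memoryless players to an $\epsilon$-efficient Nash equilibrium in time polynomial in $1/\epsilon$, with a degree that does not depend on the gap. Among stationary neutral rules, the exponent $1/\Delta$ of log-linear learning is asymptotically optimal.

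Three questions remain open. The best degree for toll schedules lies between $\sqrt{N/8}-1/2$ and $N-1$. The factor $2^{\mathcal O(N^2)}$ comes from accumulated rounding errors and may be avoidable. Finally, we do not know whether Theorem 2 needs neutrality when $A\ge3$.

## References

[1] D. Monderer and L. Shapley. Potential games. *Games Econ. Behav.*, 1996.

[2] L. Blume. The statistical mechanics of strategic interaction. *Games Econ. Behav.*, 1993.

[3] A. Maddux, R. Ouhamma, H. Catic and M. Kamgarpour. Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games. arXiv:2405.15497.

[4] V. Auletta, D. Ferraioli, F. Pasquale, P. Penna and G. Persiano. Convergence to equilibrium of logit dynamics for strategic games. arXiv:1212.1884.

[5] D. Shah and J. Shin. Dynamics in congestion games. *SIGMETRICS*, 2010.

[6] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 1988.

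[7] O. Catoni. Rough large deviation estimates for simulated annealing: application to exponential schedules. *Ann. Probab.*, 1992.

[8] G. Dueck and T. Scheuer. Threshold accepting. *J. Comput. Phys.*, 1990.

[9] I. Althöfer and K.-U. Koschnick. On the convergence of "threshold accepting". *Appl. Math. Optim.*, 1991.

[10] T. C. Hu, A. Kahng and C.-W. Tsao. Old bachelor acceptance: a new class of non-monotone threshold accepting methods. *ORSA J. Comput.*, 1995.

[11] G. Zaránd, F. Pázmándi, K. Pál and G. Zimányi. Using hysteresis for optimization. *Phys. Rev. Lett.*, 2002.

[12] D. Monderer and M. Tennenholtz. $k$-implementation. *J. Artif. Intell. Res.*, 2004.

[13] B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

[14] A. E. Yorulmaz and T. Başar. Learning and steering in incomplete-information games. arXiv:2611.07589.

[15] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming*. Academic Press, 1972.

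[16] J. Marden and J. Shamma. Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games Econ. Behav.*, 2012.

[17] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[18] J. Håstad, S. Jukna and P. Pudlák. Top-down lower bounds for depth-three circuits. *Comput. Complexity*, 1995.

[19] R. Paturi, P. Pudlák and F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.

## Appendix A. Proof of Corollary 1

Let $S'$ be the union of the components of $H[S]$ that contain a neighbor of $j$. There are at most $D$ such components. No clique meets both $S\setminus S'$ and $S'\cup\{j\}$, so the gains of $j$ in $V_S$ and in $V_{S'}$ coincide. An $S'$-offer to $j$ is therefore also an $S$-offer. In the recursion of Theorem 1(a), we replace $S$ by $S'$ before each use of Lemma 2.

We choose the eliminated players in stages. A graph with $m$ vertices and treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of size at most $m/2$ [17, Chapter 7]. At the start of a stage, mark such a set in each of the at most $D$ components. In every branch of the recursion, eliminate marked players until none remains in $S$.

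A stage takes at most $D(w+1)$ levels and at least halves the size of the largest component. The total depth is thus
$$h\le D(w+1)(\log_2N+1).$$
With $\tau=\epsilon/(2N)$, the bound (1) becomes $(NA/\epsilon)^{\mathcal O(\log N)}$. The rest of the proof of Theorem 1 is unchanged. ∎

## Appendix B. Proof of Lemma 3

**The game.** Let $I$ be the set of the $r+1$ players, and let $y=(y_i)_{i\in I}$ be their avoided sides. Let $z$ denote the sides they currently play, and let $d(z)$ be the number of $i\in I$ with $z_i\ne y_i$. We use a potential modeled on the trap functions of evolutionary computation:
$$\Phi=\begin{cases}(rm+1)\Delta,&z=y,\\ (d(z)-1)m\Delta,&z\ne y,\end{cases}\qquad U_i=\Phi-\min_{a_i}\Phi .$$
This is a $\Delta$-lattice game, and its potential is maximal exactly when $z=y$. Player $i\in I$ faces $u^{m,y_i}$ when $z_{-i}\ne y_{-i}$, and faces $u^{rm+1,\bar y_i}$ otherwise.

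The process $z$ is an irreducible Markov chain on a hypercube. Let $P$ be its transition matrix and $\pi$ its stationary law. Since the rule converges when started from $\pi$, we have $\pi(y)\ge1-\delta$.

**Minimum principle.** Write $\nu_i=\nu_i^{m,y_i}$ and $\nu=\prod_{i\in I}\nu_i$. Every edge not incident to $y$ satisfies detailed balance with respect to $\nu$. Let
$$\rho=\min_{z\ne y}\frac{\pi(z)}{\nu(z)},$$
and let $Z$ be the set of states $z\ne y$ that attain this minimum.

The cut between $Z$ and its complement is nonempty, and the net stationary flow across it is zero. A cut edge joining $z\in Z$ to $z'\ne y$ carries the net flow
$$\nu(z)P(z,z')\left(\frac{\pi(z')}{\nu(z')}-\rho\right)>0$$
into $Z$. Hence some cut edge incident to $y$ carries a nonpositive net flow into $Z$. That is, for some $i\in I$, the state $y^i=(\bar y_i,y_{-i})$ lies in $Z$ and
$$\pi(y)P(y,y^i)\le\pi(y^i)P(y^i,y).$$

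**Conclusion.** By the definition of $\rho$, we have $\rho\,\nu_i(\bar y_i)\le\pi(z_i=\bar y_i)\le\delta$. Therefore
$$\pi(y^i)=\rho\,\nu_i(\bar y_i)\prod_{l\in I\setminus\{i\}}\nu_l(y_l)\le\delta p^r.$$
Combining these bounds,
$$\nu_i^{rm+1,\bar y_i}(\bar y_i)\le\frac{P(y,y^i)}{P(y^i,y)}\le\frac{\pi(y^i)}{\pi(y)}\le\frac{\delta p^r}{1-\delta}=\frac{p^r}{\lambda}.\qquad∎$$

## Appendix C. Proof of Theorem 3

The last two steps below adapt standard methods for depth-three circuits: a restriction that shortens clauses, as in [18], and the coding argument of [19].

**The games.** Let $T<\infty$ be the convergence time. Let $q$ be the largest integer with $16N(N+1)q^2\epsilon\le1$, and put $\sigma=1/(2Nq^2)$. Fix an action $x$, and let $z_i\in\{0,1\}$ indicate that $a_i=x$. For $s\in\{0,\dots,q^2\}^N$ and an integer $1\le W\le Nq^2$, set
$$U_i=\Phi=\sigma\Big(Nq^2-\sum_ls_lz_l+\big(W-\tfrac12\big)\prod_lz_l\Big)\in[0,1].$$

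Start from $z=\mathbf 1$, and say that $s$ is *accepted* if $z\ne\mathbf 1$ after round $T$. If $\sum_l s_l=W$, then $\mathbf 1$ is suboptimal by $\sigma/2$. If $\sum_l s_l=W-1$, then every other $z$ is suboptimal by at least $\sigma/2$. So a point of the first kind is accepted, and a point of the second kind is rejected, except with probability at most
$$2\epsilon/\sigma\le\frac1{4(N+1)}.$$

**A depth-three formula.** Fix the sequence of revising players. The gain from raising $z_i$ is nondecreasing in $z_{-i}$, so each round acts as an order-preserving map of $\{0,1\}^N$.

For $t_0\in[T]$, consider a run placed at $\mathbf 1$ just before round $t_0$. Let $\mathcal F_{t_0}$ be the set of $s$ for which this run is away from $\mathbf 1$ after each of the rounds $t_0,\dots,T$. The accepted set equals $\bigcup_{t_0}\mathcal F_{t_0}$. One inclusion follows by taking the last visit to $\mathbf 1$, and the other follows from monotonicity.

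Define the *free run* as follows. It starts after round $t_0$ with only the reviser of that round at $0$, and it evolves with the term containing $W$ deleted from $\Phi$. At any time, its coordinate $l$ is a nonincreasing function of $s_l$ alone. A true run that leaves $\mathbf 1$ in round $t_0$ agrees with the free run until it returns to $\mathbf 1$. Hence $s\in\mathcal F_{t_0}$ exactly when both of the following hold.

- The reviser of round $t_0$ leaves $\mathbf 1$.
- For each later round $t\le T$, with reviser $i$, either some free coordinate $l\ne i$ equals $0$, or $i$ would not move from $0$ to $1$ in that round when $z_{-i}=\mathbf 1$.

Each of these requirements is a *clause*, meaning a disjunction of conditions $s_l\ge\alpha_l$, one for each player, with $\alpha_l\in\mathbb Z\cup\{\pm\infty\}$. In each clause, only the reviser's threshold depends on $W$. There are at most $T^2$ clauses in total.

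**Restriction.** Let $m=\lfloor\sqrt{2N}\rfloor$. If $T^2\,2^Nq^{-m}>1/4$, then $T\ge2^{-N/2-1}q^{m/2}$. Assume from now on that $T^2\,2^Nq^{-m}\le1/4$.

Draw $s^0$ uniformly from $\{0,q,\dots,q^2-q\}^N$, independently of the revisers. Restrict $s=s^0+v$ to the box $v\in\{0,\dots,q\}^N$. A fixed condition $s_l\ge\alpha_l$ is nonconstant on the box with probability at most $1/q$, independently across $l$. By a union bound, with probability at least $3/4$ no clause has $m$ nonconstant conditions besides the reviser's. In that event every clause involves at most $m$ coordinates on the box, whatever $W$ is.

Choose $w_0$ such that $\Sigma=\{v\in[q]^N:\sum_l v_l=w_0\}$ has at least $q^{N-1}/N$ points, and put $W=\sum_l s_l^0+w_0$. Call $v\in\Sigma$ *critical* if it is accepted and its $N$ lower neighbors $v-e_l$ are all rejected.

Each $v\in\Sigma$ is critical with probability at least $3/4$. By Markov's inequality, at least half of $\Sigma$ is critical with probability at least $1/2$. Fix revisers and a box for which this holds and every clause involves at most $m$ coordinates.

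**Counting.** Let $v\in\mathcal F_{t_0}$ be critical. For each $l$, some clause $C_l$ of $\mathcal F_{t_0}$ holds at $v$ and fails at $v-e_l$. In a random ordering of the coordinates, $l$ comes last among the coordinates of $C_l$ with probability at least $1/m$. So some ordering has at least $N/m$ such indices $l$.

For each such $l$, the earlier coordinates determine $v_l$. It is the least value satisfying all clauses of $\mathcal F_{t_0}$ that involve only $l$ and earlier coordinates. Thus $v$ is determined by the ordering, the set of these indices, and at most $N-N/m$ further values. Summing over $t_0$,
$$\frac{q^{N-1}}{2N}\le T\cdot N!\,2^Nq^{N-N/m}.$$

In both cases, $T\ge c\,q^{\min\{m/2,\;N/m-1\}}\ge c\,q^{\sqrt{N/2}-1}$ for some $c>0$ depending only on $N$. Since $q$ is of order $\epsilon^{-1/2}$, the theorem follows. ∎
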